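\documentclass{article}
\usepackage{fullpage,amssymb,amsthm,amsmath}
\usepackage[round,sort]{natbib}
\usepackage{hyperref}

\newcommand{\C}{{\mathbb C}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Prob}{{\rm Prob}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\re}{{\rm Re}}
\newcommand{\calA}{{\mathcal A}}
\newcommand{\calH}{{\mathcal H}}
\newcommand{\calK}{{\mathcal K}}
\newcommand{\va}{{\mathbf a}}
\newcommand{\vc}{{\mathbf c}}
\newcommand{\ve}{{\mathbf e}}
\newcommand{\vg}{{\mathbf g}}
\newcommand{\vh}{{\mathbf h}}
\newcommand{\vm}{{\mathbf m}}
\newcommand{\vu}{{\mathbf u}}
\newcommand{\vv}{{\mathbf v}}
\newcommand{\vw}{{\mathbf w}}
\newcommand{\vx}{{\mathbf x}}
\newcommand{\vy}{{\mathbf y}}
\newcommand{\vz}{{\mathbf z}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
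\allowdisplaybreaks

\title{The Sharp Threshold for Recovering All Signals\\ in Generalized Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized phase retrieval asks for a vector $\vx\in\C^d$ given the values $\vx^*A_j\vx$, $j=1,\ldots,N$. We take the $A_j$ to be Gaussian Hermitian matrices, the large-rank limit of centered Haar projections, and determine how many measurements are needed to recover \emph{every} signal efficiently. The answer is $\delta_*d$, where $\delta_*\approx14.03$ is the root of an explicit equation. Above this threshold PhaseLift recovers all signals exactly and stably, and $O(\log d)$ passes over the matrices suffice for any fixed accuracy. Below it PhaseLift fails. Moreover, every algorithm that makes $o(d)$ passes returns an almost orthogonal vector for some signal under arbitrarily small constant noise, whatever its computing power. Hence, on worst-case signals, no fast stable non-convex method improves on the convex relaxation, although $(4+\varepsilon)d$ measurements already determine every signal stably.
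\end{abstract}

\section{Introduction}

In phase retrieval one observes the intensities $|\langle\vx,\mathbf f_j\rangle|^2$, $j=1,\ldots,N$, of a signal $\vx\in\C^d$ and wishes to find $\vx$ up to a unimodular scalar. For random measurement vectors, the convex program PhaseLift \citep{CSV} solves this problem for all signals at once when $N$ is a large multiple of $d$ \citep{CL}.

Non-convex methods, such as Wirtinger flow \citep{CLS} and its truncated version \citep{CC}, are cheaper. On a fixed signal some of them also need remarkably few measurements. Message passing with an informative start succeeds at about $2.5d$ \citep{MXM}, and its Bayes-optimal version has a numerically computed threshold of $2.027d$ \citep{MLKZ}. \citet{WGSC} single out efficient recovery near the information-theoretic limit as the main challenge of the subject.

Generalized phase retrieval replaces the intensities by $\vx^*A_j\vx$ with Hermitian $A_j$. Here $4d-4$ generic matrices determine every signal \citep{WX}. \citet{LGW} consider Haar-distributed projections of rank $r$, and ask whether, and how, an arbitrary $\vx$ can be reconstructed. For a fixed signal and bounded rank they prove that gradient descent works with $O(d\log^2d)$ measurements. At $r=d/2$ their bound is of order $d^3\log^2d$. Their initialization removes the isotropic part of the measurements, and this points to the model for large rank. If $\min(r,d-r)\to\infty$ and $\zeta=r(d-r)/(d(d^2-1))$, then every fixed corner of $\zeta^{-1/2}(A_j-\frac rdI)$ converges in law to a Gaussian Hermitian matrix. We study their question in this limiting model, and we insist on all signals.

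\medskip
\noindent
{\bf The All-Signal Phase Retrieval Problem.}~~{\em Let $A_1,\ldots,A_N$ be independent Gaussian Hermitian matrices. How large must $N$ be for an efficient algorithm to recover every $\vx\in\C^d$ stably, and which algorithm needs the fewest measurements?}
\medskip

For a fixed signal, the descent cone method \citep{ALMT} places the threshold of PhaseLift in this model at $6d$. For all signals, the Gaussian width argument that \citet{OH} use for real matrices shows that $(16+\varepsilon)d$ measurements suffice. To our knowledge the exact threshold was unknown, as was whether a non-convex method could reach $4d$. Our contributions are the following.

\noindent
\textbf{We find the exact all-signal threshold of PhaseLift.} It is $\delta_*d$ with $\delta_*\approx14.03$ (Theorem \ref{theo:phaselift}). In particular, the Gaussian width bound is not sharp.

\noindent
\textbf{We prove that no fast first-order method beats this threshold.} The number of passes over the matrices needed for stable recovery of all signals is $O(\log d)$ above $\delta_*d$. Between $4d$ and $\delta_*d$ it is of order $d$, which is the cost of reading the matrices completely (Theorems \ref{theo:lower} and \ref{theo:overall}).

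\medskip
The proofs count critical points by the Kac--Rice formula, as \citet{ABC} do for spin glasses and \citet{MBB} do for empirical risks. We use the second moment of this count as in \citet{Subag}, and upgrade it by concentration as in \citet{Frieze}. The underlying function is a complex version of a random least squares energy studied by \citet{MS}. Transferring exponentially rare events from a planted model is an idea of \citet{ACO}. The closest algorithmic lower bounds are those of \citet{CMW}, for a bounded number of iterations and a signal independent of the measurements, and the matrix-vector bounds of \citet{SER} and \citet{BHSW} for eigenvectors and regression. From the first of these two we borrow the use of truncated likelihood ratios.

Two observations are new. First, a local minimizer of the norm of the data is an eigenvector of the matrix used for spectral initialization, and it cannot be found unless its eigenvalue leaves the bulk. Second, these same minimizers are the first obstruction to PhaseLift: obstructions of higher rank are no more numerous.

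Our theorems concern the Gaussian model. We expect the same constant for Haar projections with $\min(r,d-r)\to\infty$, but we do not prove this. The lower bound is unconditional, but it counts passes, not running time, and it concerns algorithms that tolerate a small amount of noise.

The paper is organized as follows. Section \ref{sec:main} states the results, and Section \ref{sec:num} contains the numerical facts that we use. Section \ref{sec:crit} studies critical points, and Section \ref{sec:proofs} proves the theorems. Section \ref{sec:conc} gives the concentration inequalities. Quoted results are collected in the appendix.

\section{Threshold Analysis}\label{sec:main}

Throughout, $A_1,\ldots,A_N$ are independent Hermitian $d\times d$ matrices with density proportional to $\exp(-\tr A_j^2/2)$. We write $A=(A_1,\ldots,A_N)$ and let $d\to\infty$ with $N/d\to\delta\in(0,\infty)$. For Hermitian $H$ and $\vc\in\R^N$ put
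\[
\calA(H)=\frac1{\sqrt d}\big(\tr(A_jH)\big)_{j=1}^N,\qquad M(\vc)=\frac1{\sqrt d}\sum_{j=1}^Nc_jA_j .
\]
For a fixed unit vector $\vc$, we call $M(\vc)$ a \emph{normalized GUE matrix}. Its spectrum fills $[-2,2]$. The nuclear norm is $\|\cdot\|_*$. Constants $c,C>0$ may depend on $\delta$ and on other fixed parameters, but not on $d$. An event has \emph{overwhelming probability} if its probability is at least $1-e^{-cd}$ for large $d$.

For $\delta>27/2$, let $g\in(0,1/2)$ be the unique solution of $\delta=2(1+g)^3/g$ in this interval, and define
\begin{equation}\label{eq:Sigma}
\Sigma(\delta)=g^2-1-2\log g-2(1+g)^2+\frac\delta2\Big(1+\log\frac{2g}{1+g}\Big).
\end{equation}
Section \ref{sec:num} shows that $\Sigma$ is strictly decreasing and has a zero $\delta_*\in(14.02,14.04)$.

PhaseLift minimizes $\tr X$ subject to $X\succeq0$ and $\calA(X)=\calA(\vx\vx^*)$.

\begin{theorem}[Threshold of PhaseLift]\label{theo:phaselift}
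The following hold with overwhelming probability.\\
(1) If $\delta>\delta_*$, then
\begin{equation}\label{eq:nsp}
\|X-\vx\vx^*\|_*\le C\|\calA(X-\vx\vx^*)\|\quad\text{for all }\vx\in\C^d\text{ and all }X\succeq0\text{ with }\tr X\le\|\vx\|^2 .
\end{equation}
In particular, $\vx\vx^*$ is the unique solution of PhaseLift for every $\vx$.\\
(2) If $\delta<\delta_*$, there is a unit vector $\vx$ for which $\vx\vx^*$ is not a solution of PhaseLift.
\end{theorem}
\begin{proof} See Subsection \ref{subsec:phaselift}. \end{proof}

\begin{definition}
A \emph{$k$-pass decoder} is a measurable, possibly randomized, procedure that receives data $\vy\in\R^N$, makes $k$ adaptive queries, and returns a unit vector $\hat\vx$. A query is a vector $\vv\in\C^d$, and its answer is the exact list $(A_1\vv,\ldots,A_N\vv)$. Computation and memory are unrestricted.
\end{definition}

One query gives the gradient at $\vv$ of any differentiable loss depending on $(\vv^*A_j\vv)_j$ and $\vy$. It also gives one step of the power method for any matrix $M(\vc)$. So the model contains gradient methods with any loss, truncation or step size, together with their spectral initializations. With $d$ queries a decoder knows $A$.

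\begin{theorem}[Lower bound for all decoders]\label{theo:lower}
Let $\delta<\delta_*$ and $\beta,\eta>0$. There is $c>0$ such that the following holds for all large $d$ and every decoder with at most $cd$ passes. With probability at least $1-e^{-cd}$ over $A$, there are a unit vector $\vx$ and data $\vy$ with $\|\vy-\calA(\vx\vx^*)\|\le\beta$ for which
\[
\Prob\big(|\langle\hat\vx,\vx\rangle|^2>\eta\big)\le e^{-cd}.
\]
The last probability is over the randomness of the decoder.
\end{theorem}
\begin{proof} See Subsection \ref{subsec:lower}. \end{proof}

The last theorem shows that both the threshold and the number of passes in Theorem \ref{theo:lower} are optimal.

\begin{theorem}[Matching decoders]\label{theo:overall}
Let $\delta>4$ and $0<\beta\le1$. There is a decoder with the following property, with overwhelming probability over $A$. For every unit $\vx$ and every $\vy$ with $\|\vy-\calA(\vx\vx^*)\|\le\beta$, its output satisfies $\|\hat\vx\hat\vx^*-\vx\vx^*\|_F\le C\beta$ with probability at least $1-1/d$, where $C$ depends only on $\delta$. The decoder makes at most $d$ passes. If $\delta>\delta_*$, it runs in polynomial time and makes $O(\beta^{-4}\log d)$ passes.
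\end{theorem}
\begin{proof} See Subsection \ref{subsec:overall}. \end{proof}

\section{Numerical Estimates}\label{sec:num}

\subsection{The Threshold}
Let $\sigma$ be the semicircle law on $[-2,2]$, and let $U(z)=\int\log(z-s)\,d\sigma(s)$ for $z\ge2$. For $0<g\le1$ one has $U(g+1/g)=g^2/2-\log g$ and $U'(g+1/g)=g$. For $\ell\ge f+2$ define
\begin{equation}\label{eq:S}
S_f(\ell)=1-\frac{f^2}2+2U(\ell-f)+f\ell-\delta\log\ell+\frac\delta2(\log\delta-1).
\end{equation}
This is nondecreasing in $f$, since $\partial_fS_f=\ell-f-2U'(\ell-f)\ge0$. Writing $\ell=2+g+1/g$, we get $\ell S_2'(\ell)=2(1+g)^3/g-\delta$. Hence for $\delta>27/2$ the largest zero $\ell_+$ of $S_2'$ corresponds to the $g$ in \eqref{eq:Sigma}, and $S_2'<0$ just to the left of $\ell_+$. Substitution gives
\[
S_2(\ell_+)=\Sigma(\delta),\qquad \Sigma'(\delta)=\frac12\log\frac{\delta}{\ell_+^2}=\frac12\log\frac{2g}{1+g}<0 .
\]
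At $g=0.354$ we have $\delta=14.024\ldots$ and $\Sigma=0.0012\ldots$. At $g=0.353$ we have $\delta=14.032\ldots$ and $\Sigma=-0.0015\ldots$. This locates $\delta_*$.

\subsection{A Scalar Inequality}
\begin{lemma}\label{lem:scalar}
For $14\le\delta\le14.04$, $0\le q<1$ and $|\omega|<1$,
\[
\Psi(q,\omega):=\frac\delta2\log\frac{1-\omega^2}{1-q^2}-\log\frac{1-q\omega^2}{1-q}-\frac{4q(1-\omega)(q-\omega)}{(1+\omega)(1-q)^2}\le0 .
\]
\end{lemma}
\begin{proof}
Put $p=\frac{(1-\omega)(1+q)}{(1+\omega)(1-q)}>0$, $x=p-1$, $a=\frac{2p}{1+p}$ and $u=\frac{q(1+\omega)}{1+q}\in[0,1]$. Then
\begin{equation}\label{eq:Psi}
\Psi=\frac\delta2\log\frac{4p}{(1+p)^2}+\delta\log\Big(1+\frac{xu}2\Big)-2pxu-L,\qquad L=\log(1+au+apu^2).
\end{equation}
If $x\le0$, then $\Psi\le(7-2p)xu\le0$. Let $x>0$. The last two terms of \eqref{eq:Psi} are nonpositive, so it suffices to treat $\delta=14.04$.

\noindent\textbf{Case 1: $u\le1/3$.} Since $au\le1$ and $a\le p$, we have $e^{au}\le1+au+a^2u^2\le e^L$. With $s=x/(2+x)=a-1$,
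\[
\Psi\le-7.02s^2+u(5.02x-2x^2-1-s).
\]
The right side is affine in $u$ and nonpositive at $u=0$. At $u=1/3$ it equals $-P(x)/(3(2+x)^2)$, where $P(x)=4-14.08x+10.98x^2+2.98x^3+2x^4$. On $x\ge0$ this polynomial is convex, with $P(1/2)=0.2025$ and $P'(1/2)=0.135$. So it is positive there.

\noindent\textbf{Case 2: $u\ge1/3$.} Replace the second term of \eqref{eq:Psi} by its tangent at $u=3/4$, namely $14.04\big[\log(1+\frac{3x}8)+\frac{x(4u-3)}{8+3x}\big]$. This gives a function $\widetilde\Psi\ge\Psi$. We have
\[
\partial_u^2L=\frac{a^2p(1-2u-2pu^2)}{(1+au+apu^2)^2}\le\frac{a^2}{9(1+4a/9)^2}\le\frac18 .
\]
So on $[1/3,1]$ the function $\widetilde\Psi$ exceeds the larger of its two endpoint values by at most $1/144$. At the endpoints we have the following bounds. The last column bounds the four terms separately and holds for all $x\ge0$.
\[
\begin{array}{c|c|c|l}
u&\widetilde\Psi\text{ at }x=1/2&|\partial_x\widetilde\Psi|\text{ at }x=1/2&\qquad\qquad\partial_x^2\widetilde\Psi\\ \hline
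1&<-0.021&<0.25&\le0.13+0-4+0.45<-3\\
1/3&<-0.075&<0.10&\le0.13+0.22-4/3+0.14<-0.8
\end{array}
\]
By Taylor's formula, both endpoint values are below $-0.01<-1/144$ for all $x\ge0$.
\end{proof}

\section{Critical Points and Hidden Signals}\label{sec:crit}

Let $\calK$ be the event that $\|M(\vc)\|\le K$ for all unit $\vc$, where $K$ is a large constant. On $\calK$ we have $\|\calA(H)\|\le K\|H\|_*$. By Lemma \ref{lem:uniform}, $\calK$ has overwhelming probability.

Fix distinct nonzero real numbers $\lambda_0,\ldots,\lambda_m$. Consider the function $R=\|\calA(\Delta)\|$ on the manifold of matrices $\Delta=\sum_i\lambda_i\vu_i\vu_i^*$ with orthonormal $\vu_i$. Where $R>0$, put
\[
\vc=\calA(\Delta)/R,\qquad a_i=\vu_i^*M(\vc)\vu_i,\qquad\text{so that}\quad R=\sum_i\lambda_ia_i .
\]
Such a point is critical exactly when $M(\vc)\vu_i=a_i\vu_i$ for all $i$. Let $\Prob_\va$ be the following \emph{planted law}. Draw $\Delta$ uniformly, condition on the vector $\va=(a_i)$, and then condition the Gaussian vectors $M(\vc)\vu_i-a_i\vu_i$ to vanish.

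\begin{lemma}[Counting formula]\label{lem:count}
Let $\mathcal P$ be a measurable property of $(A,\Delta)$ that confines $\va$ to a fixed compact set on which $R>0$. The expected number of critical points with property $\mathcal P$ is
\[
\int e^{d\Theta(\va)+o(d)}\,\E_\va\big[|\det\calH|\,\mathbf 1_{\mathcal P}\big]\,d\va,\qquad
\Theta(\va)=\sum_{i=0}^m\Big(1-\frac{a_i^2}2+\log\lambda_i^2\Big)+\frac\delta2\Big(1+\log\frac{R^2}{\delta\sum_i\lambda_i^2}\Big).
\]
Here $\calH$ is half the Hessian of $R$ in suitable coordinates. After deleting $m(m+1)$ rows and columns, it becomes
\begin{equation}\label{eq:Q}
Q=\bigoplus_{i=0}^m\frac{G-a_iI}{\lambda_i}+\frac{JJ^\top}{Rd}.
\end{equation}
The matrix $G$ is a corner of order $d-m-1$ of a normalized GUE matrix, regarded as a real operator. The matrix $J$ is an independent standard real Gaussian matrix with $N-1$ columns.
\end{lemma}
\begin{proof}
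Apply the Kac--Rice formula (Lemma \ref{lem:KR}) at $\vu_i=\ve_i$. We use as coordinates the displacements $\vv_i\in\C^{d-m-1}$ of $\vu_i$ orthogonal to all the $\ve_k$, rescaled as $\vw_i=\lambda_i\vv_i$. There are $m(m+1)$ further real coordinates for rotations within the span of the $\ve_k$. In the corresponding invariant metric, the volume of the manifold is $e^{o(d)}\prod_i(\pi e\lambda_i^2/d)^d$.

The vectors $\calA(\ve_i\ve_i^*)$ are independent $\mathcal N(0,I_N/d)$, and they determine $\vc$ and $\va$. The variable $dR^2/\sum_i\lambda_i^2$ is $\chi^2_N$. The component of $\va$ orthogonal to $(\lambda_i)$ is an independent Gaussian vector of variance $1/d$ per coordinate. Hence $\va$ has density
\[
\exp\Big(-\frac d2\|\va\|^2+\frac{\delta d}2\Big(1+\log\frac{R^2}{\delta\sum_i\lambda_i^2}\Big)+o(d)\Big).
\]
Given these vectors, the gradient in each $\vw_i$ has independent real components of variance $2/d$. Its density at zero is $e^{o(d)}(d/4\pi)^d$. The remaining gradient components are independent of these and are nondegenerate, because the $\lambda_i$ are distinct. They contribute a polynomial factor.

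At a critical point, the quadratic term of $R$ in the $\vw_i$ is
\[
\sum_i\lambda_i^{-1}\vw_i^*(M(\vc)-a_iI)\vw_i+\frac1{2Rd}\Big\|P_{\vc^\perp}\Big(\sum_i2\re(\vw_i^*A_j\ve_i)\Big)_j\Big\|^2 .
\]
It involves only entries that are independent of the conditioning, and it has the form \eqref{eq:Q}. Passing from the Hessian to $\calH$ gives a factor $e^{o(d)}4^d$ for each $i$. Multiplying these factors proves the formula.
\end{proof}

Lemma \ref{lem:det} evaluates $\det Q$ through the function
\begin{equation}\label{eq:chi}
\chi(\ell)=\sum_{i=0}^m2\int\log\Big(\frac{s-a_i}{\lambda_i}+\ell\Big)d\sigma(s)+\delta\log\frac\delta{\ell R}-\delta+R\ell .
\end{equation}
It is defined for those $\ell>0$ for which the arguments of the logarithms are positive on $[-2,2]$. When $m=0$ and $\lambda_0=1$, we have $\Theta+\chi(\ell)=S_R(\ell)$.

\subsection{Above the Threshold}
\begin{lemma}[No obstruction of bounded rank]\label{lem:finite}
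Let $\delta>\delta_*$. There is $c_0>0$, independent of $m$, such that for each fixed $m$, with overwhelming probability,
\[
\Phi:=\Big\|\calA\Big(\vu_0\vu_0^*-\sum_{i=1}^m\mu_i\vu_i\vu_i^*\Big)\Big\|+2\sum_{i=1}^m\mu_i\ge2+c_0
\]
for all orthonormal $\vu_0,\ldots,\vu_m$ and all $\mu_i\ge0$ with $\sum_i\mu_i\le1$.
\end{lemma}
\begin{proof}
Since $\Sigma(\delta)<0$, we can fix $\ell$ slightly below $\ell_+$ and $f=2+2c_0$ slightly above $2$ such that $\ell>f+2$ and
\begin{equation}\label{eq:choice}
S_f(\ell)<0,\qquad 2U'(\ell-f)+f<\delta/\ell .
\end{equation}

We first reduce to critical points. Let $\kappa>0$ be small, depending on $m$. Restrict $\mu_i$ to the grid consisting of $0$ and the numbers $\kappa(n+\frac i{m+1})$, $n\ge0$. Then the nonzero $\mu_i$ are distinct. Work on the events (1) and (4) of Lemma \ref{lem:uniform}, and suppose the assertion fails. Rounding down gives a grid vector $\mu$ with $\min_{\vu}\Phi\le f$. Among such vectors take one with the least sum, and take a minimizing frame.

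If $\mu=0$, then $R=\Phi\ge1$. Otherwise, lowering any nonzero $\mu_i$ by one grid step makes $\Phi>f$. Thus $\Phi\ge f-(K+2)\kappa$, and so $R\ge c_0$. Along this step we have $\partial^2\Phi/\partial\mu_i^2\le2K^2/c_0$, while $\partial\Phi/\partial\mu_i=2-a_i$ at its start. Since the step increases $\Phi$, we get $a_i\ge2-\epsilon$ with $\epsilon=K^2\kappa/c_0$. Discard the indices with $\mu_i=0$, and put $\lambda_0=1$ and $\lambda_i=-\mu_i$. In both cases we have found a local minimum of $R$ with
\begin{equation}\label{eq:constraints}
R\ge c_0,\qquad \Phi\le f,\qquad a_i\ge2-\epsilon\ \ (i\ge1),\qquad a_0=R+\sum_{i\ge1}\mu_ia_i\ge\Phi-\epsilon .
\end{equation}
The number of grid vectors does not depend on $d$. So it suffices to show that, for each of them, the expected number of such minima on $\calK$ is exponentially small.

At such a minimum, $\calH$ is positive semidefinite and has bounded norm. Fischer's inequality gives $\det\calH\le C\det Q$. In \eqref{eq:Q} replace $a_0$ by $a_0'=\Phi-\epsilon$ and $a_i$ by $a_i'=\max(a_i,2)$, keeping $R$ fixed. This can only increase $Q$ in the semidefinite order. For the modified matrix, \eqref{eq:choice} and $U'\le1$ give
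\[
\chi'(\ell)=2U'(\ell-a_0')+2\sum_{i\ge1}\mu_iU'(a_i'+\mu_i\ell)+R-\frac\delta\ell\le2U'(\ell-f)+\Phi-\frac\delta\ell<0 .
\]
By Lemmas \ref{lem:count} and \ref{lem:det}, and since $\sum_i\lambda_i^2\ge1$, the exponent of the expected number is at most the supremum over \eqref{eq:constraints} of
\[
1-\frac{a_0^2}2+2U(\ell-a_0')+\sum_{i\ge1}\Big(1-\frac{a_i^2}2+2U(a_i'+\mu_i\ell)\Big)+R\ell-\delta\log\ell+\frac\delta2(\log\delta-1).
\]
The function $1-a^2/2+2U(a)$ vanishes at $a=2$ and decreases afterwards. So the $i$-th summand is at most $2\mu_i\ell+2\epsilon$. Since $R\ell+2\sum_i\mu_i\ell=\Phi\ell$, the whole expression is at most
\[
S_\Phi(\ell)+C(m+1)\epsilon\le S_f(\ell)+C(m+1)\epsilon ,
\]
where $C$ is an absolute constant. This is negative when $\kappa$ is small.
\end{proof}

\subsection{Below the Threshold}
Now take $m=0$ and $\Delta=\vx\vx^*$, so that $a_0=R$. Fix $0<\varepsilon<1$, and put $\gamma=\sqrt{1-\varepsilon^2}$ and $I_d=[2-d^{-1/2},2]$. Fix a decoder. Run it with the data $\calA(\vx\vx^*)$, but answer its queries from $\gamma A+\varepsilon B$, where $B$ is an independent Gaussian tuple. Let $p(A,\vx)$ be the probability, over $B$ and the decoder, that $|\langle\hat\vx,\vx\rangle|^2>\eta$.

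\begin{lemma}[A planted critical point is hidden]\label{lem:planted}
There is $c_1>0$, depending on $\delta,\varepsilon,\eta$, such that $\E_R\,p(A,\vx)\le e^{-2c_1d}$ for large $d$, all $R\in I_d$ and all decoders with at most $c_1d$ passes.
\end{lemma}
\begin{proof}
We may decrease $\eta$. Condition on $\vc$, which determines the data, and complete $\vc$ to an orthonormal basis of $\R^N$. In this basis $\gamma A+\varepsilon B$ consists of $\sqrt d\,W$ and $T_1,\ldots,T_{N-1}$, with the following laws.

First, $W=\gamma M(\vc)+\varepsilon Z$. Here $M(\vc)$ is the direct sum of $R\vx\vx^*$ and a normalized GUE corner on $\vx^\perp$, and $Z$ is an independent normalized GUE matrix. Second, given $(\vx,W)$, the $T_j$ are independent standard Gaussian Hermitian matrices, except that $\vz=(\vx^*T_j\vx)_j$ has covariance $\varepsilon^2I$.

Give $W$ to the decoder for free, and count its output as a last query. Let $V_t$ be the span of the first $t$ queries and let $q_t=\|P_{V_t}\vx\|^2$. Let $F$ be the event that some $q_t$ exceeds $\eta$. Let $\Prob_0$ be the law in which $\vz$ has covariance $I$ instead. Under $\Prob_0$ the $T_j$ are independent of $(\vx,W)$. So Lemma \ref{lem:deloc} gives
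\begin{equation}\label{eq:null}
\Prob_0(F)\le e^{-c_\varepsilon\eta d}
\end{equation}
for at most $c_\varepsilon\eta d$ queries, where $c_\varepsilon>0$ does not depend on $\eta$.

To compare the two laws, condition on $\vx$, $W$ and the randomness of the decoder. Stop when a query with $q_t>\eta$ has been chosen, before answering it. The stopped transcript determines $F$. Under $\Prob_0$, after $t$ answers the compressions of the $T_j$ to $V_t^\perp$ are still standard Gaussian. So $\vz$ is conditionally $\mathcal N(\vm_t,(1-s_t)I)$, where $s_t=1-(1-q_t)^2\le2\eta$. The number $s_t$ is known before the $t$-th answer, and $\vm_t-\vm_{t-1}$ is conditionally $\mathcal N(0,(s_t-s_{t-1})I)$.

At the end, reveal one more Gaussian increment of $\vz$, bringing the total variance to exactly $s=2\eta$. The resulting vector $\vm$ is $\mathcal N(0,sI)$, and $\vz-\vm$ is independent of everything revealed. The density of $\Prob_R$ with respect to $\Prob_0$ is a function of $\vz$. Therefore the likelihood ratio of the enlarged transcript is that of $\mathcal N(0,s(1-\gamma^2s)I)$ to $\mathcal N(0,sI)$, evaluated at $\vm$. Its second moment is
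\[
(1-\gamma^4s^2)^{-(N-1)/2}\le e^{4\eta^2N}\qquad(\eta\le1/4).
\]
By Cauchy--Schwarz and \eqref{eq:null}, $\Prob_R(F)\le\exp(2\eta^2N-c_\varepsilon\eta d/2)$. This is exponentially small once $\eta$ is small enough.
\end{proof}

\begin{lemma}[Hidden critical points exist]\label{lem:second}
Let $14<\delta<\delta_*$, and fix a decoder with at most $c_1d$ passes. With probability at least $e^{-o(d)}$, uniformly in the decoder, there is a unit vector $\vx$ with $\|\calA(\vx\vx^*)\|\le2$ and $p(A,\vx)\le e^{-c_1d}$.
\end{lemma}
\begin{proof}
Let $Y$ count the critical points $\vx\vx^*$ such that $R\in I_d$, $\calK$ holds, $\calH\succeq c_2I$ and $p(A,\vx)\le e^{-c_1d}$. For small $c_2$, the last three conditions hold with probability $1-o(1)$ under the planted law, by Lemmas \ref{lem:uniform}, \ref{lem:det} and \ref{lem:planted}. So does $\det\calH=e^{d\chi(\ell_+)+o(d)}$. Hence Lemma \ref{lem:count} gives
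\begin{equation}\label{eq:first}
\E Y\ge e^{d\Sigma(\delta)-o(d)}.
\end{equation}

On $\calK$, the function $R$ has bounded third derivatives wherever $R\ge1$. So two distinct counted points satisfy $q=|\langle\vx,\vx'\rangle|^2\le1-c_3$. Let $\vc,\vc'$ be their data directions, let $\omega=\langle\vc,\vc'\rangle$, and let $\Pi$ be the complex span of $\vx$ and $\vx'$. Apply the Kac--Rice formula to such pairs, and compare its integrand with the product of two one-point integrands. There are five differences.
\begin{enumerate}
\item For independent uniform vectors, $q$ and $\omega$ have densities $(1-q)^{d-2}$ and $(1-\omega^2)^{(N-3)/2}$, up to polynomial factors.
\item The variables $\vx^*A_j\vx$ and $\vx'^*A_j\vx'$ have correlation $q$. The normalization of their joint density gives a factor $(1-q^2)^{-N/2}$.
\item The components of $M(\vc)\vx$ and $M(\vc')\vx'$ orthogonal to $\Pi$ are complex Gaussian with correlation $\sqrt q\,\omega$. Their density at zero gives a factor $(1-q\omega^2)^{-(d-2)}$.
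\item The two data vectors and the four real gradient components inside $\Pi$ are linear functions of the map $\vc''\mapsto P_\Pi M(\vc'')P_\Pi$. Given the data vectors, the normalizing constant for these four components is at most $Cd^2/(1-\omega^2)$, because $q\le1-c_3$. The joint Gaussian exponent is $-d/2$ times the least squared Hilbert--Schmidt norm of a map satisfying the constraints. When $R=R'=2$, the constraints force the values of this map at $\vc$ and $\vc'$ to be
\[
D=2\vx\vx^*+b(P_\Pi-\vx\vx^*),\qquad D'=2\vx'\vx'^*+b(P_\Pi-\vx'\vx'^*),\qquad b=\frac{2(\omega-q)}{1-q},
\]
since $D\vx=2\vx$ and $\vx'^*D\vx'=2\omega$, and symmetrically for $D'$. The least map vanishes on $\{\vc,\vc'\}^\perp$. Half its squared norm is
\[
\frac{\|D\|_F^2+\|D'\|_F^2-2\omega\,\tr(DD')}{2(1-\omega^2)}=4+\frac{4q(1-\omega)(q-\omega)}{(1+\omega)(1-q)^2}.
\]
The corresponding quantity for the two one-point integrands is $4$.
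\item Under the conditioning, each of the two matrices $\calH,\calH'$ differs from a matrix \eqref{eq:Q} by a perturbation of bounded rank. Indeed, the conditioning does not affect the compressions of the $A_j$ to $\Pi^\perp$, nor the vectors $P_{\Pi^\perp}M(\vc'')\vx$ and $P_{\Pi^\perp}M(\vc'')\vx'$ with $\vc''\perp\vc,\vc'$. By Cauchy--Schwarz and Lemma \ref{lem:det}, the conditional expectation of $|\det\calH\det\calH'|\mathbf 1_\calK$ is at most $e^{2d\chi(\ell_+)+o(d)}$.
\end{enumerate}
When $|\omega|$ is close enough to $1$, we drop the Gaussian exponent in item 4. The power of $1-\omega^2$ then outweighs all other factors, which are at most $e^{Cd}$. On the remaining compact range of $(q,\omega)$, replacing $R,R'\in I_d$ by $2$ changes the exponent by $o(d)$. Altogether,
\[
\E[Y(Y-1)]\le\exp\Big(2d\Sigma(\delta)+d\sup_{q,\omega}\Psi(q,\omega)+o(d)\Big)\le e^{2d\Sigma(\delta)+o(d)}
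\]
by Lemma \ref{lem:scalar}. Since $\Sigma(\delta)>0$, this and \eqref{eq:first} give $\Prob(Y\ge1)\ge(\E Y)^2/\E Y^2\ge e^{-o(d)}$.
\end{proof}

\section{Proof of Theorems}\label{sec:proofs}

\subsection{Proof of Theorem \ref{theo:phaselift}}\label{subsec:phaselift}
\begin{proof}
(1) The matrix $\vx\vx^*-X$ has nonnegative trace and at most one positive eigenvalue. So it equals $s(\vu_0\vu_0^*-\rho)$, where $s\ge0$, $\|\vu_0\|=1$, $\rho\succeq0$, $\rho\vu_0=0$ and $\tr\rho\le1$. Its nuclear norm is at most $2s$.

Write $\rho=\rho_1+\rho_2$, where $\rho_1$ contains the $m$ largest eigenvalues, and put $\tau=\tr\rho_1$. Then $\tr\rho_2\le1-\tau$ and $\|\rho_2\|_F\le m^{-1/2}$. Lemma \ref{lem:finite} and Lemma \ref{lem:uniform}(2) with $t=c_0/4$ give
\[
\|\calA(\vu_0\vu_0^*-\rho)\|\ge(2+c_0-2\tau)-(2+t)(1-\tau)-C_tm^{-1/2}\ge c_0/2
\]
for a large fixed $m$. Here we use that $c_0$ does not depend on $m$. This proves \eqref{eq:nsp}.

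(2) Let $R_N=\min_{\|\vx\|=1}\|\calA(\vx\vx^*)\|$. This is a $d^{-1/2}$-Lipschitz function of $A$. Choose $\delta'$ with $\max(\delta,14)<\delta'<\delta_*$, and let $N'=\lceil\delta'd\rceil$. Lemma \ref{lem:second} gives $\Prob(R_{N'}\le2)\ge e^{-o(d)}$. By Lemma \ref{lem:gauss}, $\E R_{N'}^2\le4+o(1)$. Keeping a random subset of $N$ of the $N'$ measurements shows that $\E R_N^2\le4\delta/\delta'+o(1)$. So for some $t>0$, with overwhelming probability, a unit vector $\vx$ has $\|\calA(\vx\vx^*)\|\le2-2t$.

The convex set $\{\calA(X):X\succeq0,\ \tr X=1\}$ has support function $\lambda_{\max}(M(\vc))$. By Lemma \ref{lem:uniform}(3), it contains the ball of radius $2-t$. Hence $\calA(\vx\vx^*)=\calA(X)$ for some $X\succeq0$ with $\tr X<1$.
\end{proof}

\subsection{Proof of Theorem \ref{theo:lower}}\label{subsec:lower}
\begin{proof}
A decoder may ignore measurements, so we can assume $14<\delta<\delta_*$. We can also assume $\beta\le1$. Put $\varepsilon=\beta/7$, and take $c_1\le1$ from Lemma \ref{lem:planted}. Let $\Omega$ be a compact set of tuples satisfying the conclusion of Lemma \ref{lem:second}, with Gaussian measure $e^{-o(d)}$. Write
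\[
A=\gamma A^{(1)}+\varepsilon B
\]
with independent Gaussian tuples $A^{(1)}$ and $B$. Put $\kappa=\varepsilon\sqrt{c_1/2}$. By Lemma \ref{lem:gauss}, with overwhelming probability some $A^{(0)}\in\Omega$ lies within Euclidean distance $\kappa\sqrt d$ of $A^{(1)}$. Choose $A^{(0)}$ and its vector $\vx$ as measurable functions of $A^{(1)}$. Let $\vy$ be the data of $\vx$ under $A^{(0)}$, so that $\|\vy\|\le2$.

Since $\vx$ is independent of $B$ and $\sqrt\delta<4$, with overwhelming probability
\[
\|\calA(\vx\vx^*)-\vy\|\le\kappa+2(1-\gamma)+4\varepsilon\le\beta .
\]
Given $A^{(1)}$, the law of $A$ is a shift of the law of $\gamma A^{(0)}+\varepsilon B$. The likelihood ratio has second moment at most $e^{\kappa^2d/\varepsilon^2}$. By Cauchy--Schwarz, the decoder run on $A$ with data $\vy$ satisfies
\[
\Prob\big(|\langle\hat\vx,\vx\rangle|^2>\eta\,\big|\,A^{(1)}\big)\le e^{\kappa^2d/(2\varepsilon^2)}\,p(A^{(0)},\vx)^{1/2}\le e^{-c_1d/4}.
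\]
We have coupled $A$ with a pair $(\vx,\vy)$ so that both a data error above $\beta$ and success of the decoder are exponentially unlikely. Markov's inequality, applied to the probability of success given $(A,\vx,\vy)$, completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{theo:overall}}\label{subsec:overall}
\begin{proof}
With $d$ queries the decoder can read $A$ and minimize $\|\calA(\vz\vz^*)-\vy\|$ over unit vectors $\vz$. Lemma \ref{lem:uniform}(5) gives the error bound.

Let $\delta>\delta_*$. Apply Lemma \ref{lem:FW} to $\|\calA(X)-\vy\|^2$, whose minimum is at most $\beta^2$. On $\calK$, this function has bounded curvature, and its gradient $2M(\calA(X)-\vy)$ has bounded norm. Each product with the gradient costs one query, and so does each update of $\calA(X)$. After $O(\beta^{-4}\log d)$ queries we have $X\succeq0$ with $\tr X=1$ and $\|\calA(X)-\vy\|\le2\beta$. By \eqref{eq:nsp}, $\|X-\vx\vx^*\|_F\le3C\beta$. A leading unit eigenvector $\hat\vx$ of $X$ satisfies $\|\hat\vx\hat\vx^*-\vx\vx^*\|_F\le2\|X-\vx\vx^*\|_F$.
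\end{proof}

\section{Concentration Inequalities}\label{sec:conc}

\begin{lemma}\label{lem:uniform}
For large $K$ and each $t>0$, the following hold with overwhelming probability.\\
(1) The event $\calK$. This is also true under $\Prob_R$ for $m=0$ and $R\le2$.\\
(2) $\|\calA(\rho)\|\le(2+t)\tr\rho+C_t\|\rho\|_F$ for all $\rho\succeq0$.\\
(3) $\lambda_{\max}(M(\vc))\ge2-t$ for all unit $\vc$.\\
(4) If $\delta\ge14$, then $\|\calA(\vu\vu^*)\|\ge1$ for all unit $\vu$.\\
(5) If $\delta>4$, then $\|\calA(H)\|\ge c\|H\|_F$ for all Hermitian $H$ of rank at most $2$.
\end{lemma}
\begin{proof}
A $t'$-net of the unit sphere of $\R^N$ has at most $(3/t')^N$ points. For fixed $\vc$, Lemma \ref{lem:gauss} gives $\Prob(\|M(\vc)\|>3+s)\le e^{-ds^2/2}$, and (1) follows. The planted tuple is a projection of a Gaussian tuple plus a term that changes each $\|M(\vc)\|$ by at most $2$. So the same argument applies to it.

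For (2), the Frobenius norm of the positive part of $M(\vc)-(2+t')I$ is $d^{-1/2}$-Lipschitz in $A$ and has median $0$. So it is at most a constant $C$ on the whole net. Then
\[
(1-t')\|\calA(\rho)\|\le\max_{\vc\text{ in the net}}\tr(M(\vc)\rho)\le(2+t')\tr\rho+C\|\rho\|_F .
\]

If $\varphi$ is Lipschitz, then $\tr\varphi(M(\vc))$ is $O(1)$-Lipschitz in $A$. Deviations of order $d$ from its mean thus have probability at most $e^{-cd^2}$. Taking a bump function near $2$, and using the net and (1), gives (3).

By Lemma \ref{lem:gordon}, $\min_\vu\|\calA(\vu\vu^*)\|\ge\sqrt\delta-2-t$ with overwhelming probability, which gives (4).

For (5), the Hermitian matrices of rank at most $2$ and Frobenius norm $1$ have a $t'$-net in nuclear norm of size $(C/t')^{4d+2}$. Each net point satisfies $\Prob(\|\calA(H)\|\le2Kt')\le(Ct')^N$. Take $t'$ small and use (1).
\end{proof}

\begin{lemma}[Determinants]\label{lem:det}
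Let $Q$ and $\chi$ be given by \eqref{eq:Q} and \eqref{eq:chi}, with any real $a_i$ and any $R>0$. Suppose $\chi'(\ell)<0$ for some $\ell$. Then $\chi'$ has a largest zero $\ell_*$, and $\chi(\ell_*)\le\chi(\ell)$. Moreover:\\
(1) With probability $1-o(1)$, we have $Q\succeq cI$ and $\det Q=e^{d\chi(\ell_*)+o(d)}$.\\
(2) If $\widetilde Q$ is symmetric and $\widetilde Q-Q$ has bounded rank, then for each fixed $C$,
\[
\E\big[(\det\widetilde Q)^2\,\mathbf 1_{\|\widetilde Q\|\le C}\big]\le e^{2d\chi(\ell_*)+o(d)} .
\]
These statements are locally uniform in $(a_i)$ and $R$.
\end{lemma}
\begin{proof}
The argument applies along any convergent sequence of parameters, which gives the uniformity. Let $D$ be the direct sum in \eqref{eq:Q}, and let $\nu$ be the limit of $d^{-1}$ times its eigenvalue counting measure. For $s\ge0$, define $\chi_s$ like $\chi$, with $D+sI$ in place of $D$. Then
\[
\ell\chi_s'(\ell)=R\ell+\int\frac{\ell\,d\nu(z)}{z+s+\ell}-\delta .
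\]
This is strictly convex in $1/\ell$, negative at the given $\ell$, and unbounded as $\ell\to\infty$. So it has exactly one zero $\ell_s$ to the right of $\ell$. This zero is simple and depends analytically on $s$. The first assertion follows with $\ell_*=\ell_0$.

By Lemma \ref{lem:gordon}, to show $Q\succeq cI$ it suffices to bound from below
\[
\min_{\|\vv\|=1}\Big[\vv^\top D\vv+\frac{(\|\vg\|-\langle\vh,\vv\rangle)_+^2}{Rd}\Big],
\]
where $\vg\in\R^{N-1}$ and $\vh$ are standard Gaussian. With probability $1-o(1)$ we have $D+\ell I\succ0$. By Cauchy--Schwarz, the minimum is then at least
\[
\frac{\|\vg\|^2}{Rd+\vh^\top(D+\ell I)^{-1}\vh}-\ell\ \longrightarrow\ \frac{\delta}{R+\int(z+\ell)^{-1}d\nu(z)}-\ell>0 .
\]

By Lemma \ref{lem:MP}, the limit of $d^{-1}\tr(Q+sI)^{-1}$ for large $s$ is
\[
\int\frac{d\nu(z)}{z+s+\ell_s}=\frac{\partial}{\partial s}\big[\chi_s(\ell_s)\big].
\]
The limiting spectrum of $Q$ lies in $[c,\infty)$, so this holds for all $s\ge0$ by analyticity. The difference between $\chi_s(\ell_s)$ and $\lim_d d^{-1}\log\det(Q+sI)$ tends to $0$ as $s\to\infty$, because $\ell_s\to\delta/R$. Integrating in $s$ proves (1).

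For (2), let $\varphi(z)=\log\min(\max(|z|,c),C)$, where we may assume that $C$ exceeds the limiting spectrum. Then $d^{-1}\tr\varphi(Q)\to\chi(\ell_*)$ in probability. When $\|\widetilde Q\|\le C$, interlacing gives $\log|\det\widetilde Q|\le\tr\varphi(Q)+O(1)$. On the event $\|J\|\le L\sqrt d$, the function $\tr\varphi(Q)$ is $O(L)$-Lipschitz in the Gaussian entries. For large $L$, the complement of this event has probability at most $e^{-L^2d/4}$. By Lemma \ref{lem:gauss}, deviations of $\tr\varphi(Q)$ of order $d$ therefore have probability smaller than any exponential $e^{-C'd}$. Since $\varphi$ is bounded, (2) follows.
\end{proof}

The next lemma is where the lower bound uses $R\le2$.

\begin{lemma}[Delocalization]\label{lem:deloc}
Let $\vx$ be uniform on the sphere and let $R\in I_d$. Let $M$ be the direct sum of $R\vx\vx^*$ and a normalized GUE corner on $\vx^\perp$. Let $W=\gamma M+\varepsilon Z$, with $Z$ an independent normalized GUE matrix. There is $c_\varepsilon>0$ such that, for each $0<\eta\le1$ and large $d$, every subspace $V$ computed from $W$ and independent randomness, with $\dim V\le c_\varepsilon\eta d$, satisfies
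\[
\Prob\big(\|P_V\vx\|^2>\eta\big)\le e^{-c_\varepsilon\eta d}.
\]
\end{lemma}
\begin{proof}
Let $(M_0,\vx_0)$ have the law of $(M,\vx)$, and put $h=10^{-9}\varepsilon^4$. Let $E$ be the spectral subspace of $M_0$ for $[2-h,2+h]$, and let $n=\dim E$. Then $\vx_0\in E$. By the semicircle law and the concentration used in Lemma \ref{lem:uniform}(3), $n\ge h^{3/2}d/10$ with overwhelming probability.

Let $O$ be Haar distributed on $SU(E)$ and act as the identity on $E^\perp$. By unitary invariance, we may take $(M,\vx)=(OM_0O^*,O\vx_0)$. Denote compression to $E$ by a subscript. Outside an event of probability $2e^{-n/2}$,
\begin{equation}\label{eq:window}
\|W_E-2\gamma I\|\le h+3\varepsilon\sqrt{n/d}.
\end{equation}
Condition on $(M_0,\vx_0,W,V)$, and assume both bounds. Up to an additive constant, the logarithm of the conditional density of $O$ is
\[
\frac{\gamma d}{\varepsilon^2}\,\tr\big[(W_E-2\gamma I)\,O\,((M_0)_E-2I)\,O^*\big].
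\]
In the Frobenius metric, the Hessian of this function has norm at most
\[
\frac{4d}{\varepsilon^2}\,h\,\big(h+3\varepsilon\sqrt{n/d}\big)\le n\Big(\frac{40\sqrt h}{\varepsilon^2}+\frac{38h^{1/4}}{\varepsilon}\Big)\le\frac n4 .
\]
The density is unchanged when $O$ is multiplied on $E$ by an $n$-th root of unity. So $O\vx_0$ has conditional mean zero. By Lemma \ref{lem:BE}, every unit $\vv$ satisfies $\Prob(\re\langle\vv,O\vx_0\rangle>\sqrt\eta/2)\le e^{-n\eta/32}$. A union bound over a $1/2$-net of the unit sphere of $V$, of size $5^{2\dim V}$, finishes the proof.
\end{proof}

\appendix
\section{Definitions and Lemmas}

We use without comment the semicircle law and the convergence of the extreme GUE eigenvalues to $\pm2$ \citep{AGZ}.

\begin{lemma}[Gaussian concentration, \citealp{Ledoux}]\label{lem:gauss}
If $\vg$ is standard Gaussian and $F$ is $L$-Lipschitz, then $\Prob(F(\vg)\ge m_F+t)\le e^{-t^2/(2L^2)}$, where $m_F$ is the mean or a median. For closed $\Omega$, $\Prob(\vg\in\Omega)\,\Prob({\rm dist}(\vg,\Omega)\ge t)\le e^{-t^2/4}$.
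\end{lemma}

\begin{lemma}[Kac--Rice formula, {\citealp[Chapter~6]{AW}}]\label{lem:KR}
Let $F(A,\cdot)$ be a vector field on a Riemannian manifold, jointly smooth in the point $z$ and a finite-dimensional Gaussian vector $A$, with $\partial_AF$ surjective. For measurable $w\ge0$,
\[
\E\sum_{z:\,F(A,z)=0}w(A,z)=\int p_{F(A,z)}(0)\,\E\big[|\det\nabla_zF|\,w(A,z)\,\big|\,F(A,z)=0\big]\,dz .
\]
In this finite-dimensional form the identity is an instance of the coarea formula.
\end{lemma}

\begin{lemma}[Gaussian comparison, \citealp{Gordon,TOH}]\label{lem:gordon}
Let $J\in\R^{n\times N}$, $\vg\in\R^N$ and $\vh\in\R^n$ be independent and standard Gaussian. Let $\psi$ be continuous on a compact set $\mathcal S$ of unit vectors in $\R^n$. Then
\[
\Prob\big(\exists\vv\in\mathcal S:\|J^\top\vv\|<\psi(\vv)\big)\le2\,\Prob\big(\exists\vv\in\mathcal S:\|\vg\|-\langle\vh,\vv\rangle<\psi(\vv)\big).
\]
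\end{lemma}

\begin{lemma}[Marchenko--Pastur equation, \citealp{SB}]\label{lem:MP}
Let $D$ be symmetric, of order proportional to $d$ and of bounded norm, and suppose $d^{-1}$ times its eigenvalue counting measure tends to $\nu$. Let $J$ be an independent standard Gaussian matrix with $(\delta+o(1))d$ columns. Then $D+JJ^\top/(Rd)$ has a limiting spectral measure. For large $s$, the limit $u$ of $d^{-1}\tr(D+JJ^\top/(Rd)+sI)^{-1}$ is the positive solution of $u=\int(z+s+\delta/(R+u))^{-1}d\nu(z)$.
\end{lemma}

\begin{lemma}[Bakry--\'Emery criterion, {\citealp[Section~4.4]{AGZ}}]\label{lem:BE}
The group $SU(n)$ with the Frobenius metric has Ricci curvature $n/2$. If the Hessian of $\phi$ has norm at most $n/4$, then under the density proportional to $e^\phi$ every $1$-Lipschitz $F$ satisfies $\Prob(F\ge\E F+t)\le e^{-nt^2/8}$.
\end{lemma}

\begin{lemma}[Frank--Wolfe method, \citealp{Hazan,Jaggi}]\label{lem:FW}
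Let $F$ be a convex quadratic function on $\{X\succeq0:\tr X=1\}$, with bounded curvature constant and with gradients of bounded operator norm. Then $O(1/\epsilon)$ rank-one updates give an $\epsilon$-minimizer with probability at least $1-1/d$. For fixed $\epsilon$, each update needs $O(\epsilon^{-1}\log d)$ products of $\nabla F(X)$ with a vector.
\end{lemma}

\end{document}
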